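\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\TT}{\mathcal T}
\newcommand{\NN}{\mathcal N}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\uu}{\mathsf u}
\newcommand{\pp}{\mathsf p}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
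\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Generic asymptotic normality and efficiency of the stochastic primal-dual algorithm with correction step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limit distribution of the stochastic primal-dual algorithm with correction step when each iteration uses one sample and the noise does not vanish. The problem is a finite-dimensional inclusion formed by an arbitrary cocoercive operator and the subdifferential of an arbitrary closed convex function composed with an affine map. For almost every value of the two constant terms for which the inclusion is solvable, the last primal iterate is asymptotically normal. With steps that are a large multiple of $1/n$, so are the averaged primal and dual iterates, although the dual iterates themselves may diverge. Slightly larger steps attain the H\'ajek--Le Cam covariance bound. No strong monotonicity, differentiability, active manifold or semialgebraic structure is assumed. The main tool is a new differentiation theorem: near almost every point, a proximity operator commutes to first order with averages along slowly moving sequences, even when their dual components oscillate with fixed amplitude. An example shows that differentiability of the solution map alone is not sufficient.
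\end{abstract}

\section{Introduction}

Many estimation problems combine an expectation, which can only be sampled, with a nonsmooth penalty or constraint $g\circ L$. Primal-dual splitting treats $g$ and $L$ separately and so avoids the proximity operator of the composition. The method with correction step \cite{LV,CHZ,DST} is one of the basic schemes of this kind. Its stochastic version is due to Rosasco, Villa and V\~u \cite{RVV}. They proved almost sure convergence when the noise variances are summable, and bounded an expected gap when they are not. Subsequent work on stochastic splitting includes ergodic convergence \cite{BHS}, Bregman extensions \cite{SMF} and nonergodic rates \cite{CR,DSWY}. Such results leave open how the output is distributed, and whether splitting wastes statistical information.

For smooth unconstrained problems the answers are classical. The last iterate of stochastic approximation is asymptotically normal \cite{Chung,Fabian}, and its average has the best possible covariance \cite{PJ}. For nonlinear programs, Duchi and Ruan \cite{DR} identified the optimal covariance, which is that of the sample average approximation \cite{KR}. The closest result to ours is by Davis, Drusvyatskiy and Jiang \cite{DDJ}, who showed that the averaged stochastic forward-backward method attains it. Their proof follows the iterates along a smooth active manifold, and needs two regularity conditions relating the subgradients on and off that manifold. These hypotheses hold for generic semialgebraic problems. A general convex function, however, may have no active manifold for a set of linear perturbations of positive measure. A primitive of the Cantor function is an example.

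We prove that no such structure is needed. For \emph{every} cocoercive operator, \emph{every} closed convex function and almost every solvable datum, the algorithm of \cite{RVV} satisfies a central limit theorem. For suitable steps, its averaged primal and dual iterates are jointly efficient (Theorem~\ref{t:main}). To our knowledge this is new even for the projected stochastic gradient method (Corollary~\ref{c:fb}).

The result does not follow from the theorems of Rademacher, Alexandrov or Mignot. The dual step of the algorithm is the reciprocal of the primal one, so the dual iterates typically stay at a distance of order one from the multiplier. They visit parts of the graph of $\partial g$ that a derivative at the solution does not describe. Indeed, the conclusion can fail at a datum near which the solution map is linear (Example~\ref{ex}). We therefore prove a differentiation theorem of a different kind (Theorem~\ref{t:geo}), using long and thin convex neighborhoods adapted to $g$.

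Section~\ref{s:pre} collects notation and known facts. Section~\ref{s:geo} contains the differentiation theorem. The algorithm and the limit theorem are in Section~\ref{s:main}. Section~\ref{s:app} treats forward-backward splitting and polyhedral penalties, and gives the counterexample.

\begin{problem}\label{p:prob}
Let $\HH$ and $\GG$ be Euclidean spaces, let $V$ be a vector subspace of $\HH$, and let $L\colon\HH\to\GG$ be linear. Let $B\colon\HH\to\HH$ be $\beta$-cocoercive, and let $g\colon\GG\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex. Given a datum $(b,c)\in V\times\GG$, find $(x,v)\in V\times\GG$ such that
\begin{equation}\label{e:kkt}
b\in Bx+L^*v+V^\perp\qquad\text{and}\qquad v\in\partial g(Lx-c).
\end{equation}
The set of solutions is denoted by $S(b,c)$.
\end{problem}

\section{Notation and preliminary results}\label{s:pre}

We write $\BB$ for the closed unit ball, $|\cdot|$ for Lebesgue outer measure, $\ri$ for the relative interior, and $P_W$ for the orthogonal projection onto a subspace $W$. The class of proper lower semicontinuous convex functions is $\Gamma_0$. Convergence in distribution is denoted by $\Rightarrow$. The constant $C$ may change from line to line. Set
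\[
d=\dim\GG,\qquad \varphi=\big(g+\tfrac12\|\cdot\|^2\big)^*,\qquad J=\prox_g=\nabla\varphi .
\]
The map $J$ is firmly nonexpansive, and $J^{-1}(y)=y+\partial g(y)$ is closed and convex. For a family $(a_k)_{0\le k<N}$ we put
\[
\av a_k=\frac1N\sum_k a_k,\qquad [a_k]_m=\frac1m\sum_{i=0}^{m-1}a_{k+i}.
\]
Terms that are undefined because an index is too large are omitted from $\av$.

\begin{lemma}\label{l:facts}
The following hold in Euclidean spaces.
\begin{enumerate}
\item {\rm\cite{BR}} If $g(y)+g^*(v)-\scal yv\le\varepsilon$ and $\eta>0$, there is $(y',v')\in\gra\partial g$ with $\|y'-y\|\le\eta\sqrt\varepsilon$ and $\|v'-v\|\le\sqrt\varepsilon/\eta$.
\item {\rm\cite{Larman,DL}} For $f\in\Gamma_0$, the union over $y$ of the relative boundaries of the sets $\partial f(y)$ is a null set.
\item {\rm\cite[Theorems 7.6, 7.17, 12.35]{RW}} Let $\varphi_j\ge0$ be finite convex functions with $\varphi_j\le1$ on $\BB$. A subsequence epi-converges to some $\Phi\in\Gamma_0$. Along it, convergence is uniform on compact subsets of $\operatorname{int}\dom\Phi$, and limits of points of $\gra\partial\varphi_j$ lie in $\gra\partial\Phi$.
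\item {\rm\cite[Chapter 3]{EG}} A Lipschitz map between spaces of equal dimension is differentiable almost everywhere. It sends null sets, and the set where its derivative is singular, to null sets.
\end{enumerate}
\end{lemma}

Our step-sizes are positive and satisfy
\begin{equation}\label{e:steps}
\gamma_{n+1}\le\gamma_n,\qquad \sum_n\gamma_n^2<\infty,\qquad \gamma_{n+1}^{-1}-\gamma_n^{-1}\to\kappa\in[0,+\infty[ .
\end{equation}
Thus $\sum_n\gamma_n=\infty$ and $\gamma_n/\gamma_{n+1}=1+(\kappa+o(1))\gamma_n$. The usual examples are $\gamma_n=(n+1)^{-\alpha}$ with $1/2<\alpha<1$, for which $\kappa=0$, and $\gamma_n=1/(\kappa(n+1))$.

\begin{lemma}\label{l:rec}
Assume \eqref{e:steps}.
\begin{enumerate}
\item {\rm\cite{RS}} A nonnegative adapted sequence with $\E[Y_{n+1}|\FF_n]\le Y_n+C\gamma_n^2(1+Y_n)$ has a finite limit a.s.
\item {\rm(cf.\ \cite{Chung})} Let $\mu>\kappa$ and $s\in[0,1]$. If $a_n\ge0$ and $(1+\mu\gamma_n)a_{n+1}\le a_n+O(\gamma_n^{1+s})$, then $a_n=O(\gamma_n^s)$. The same holds with $o$ in place of $O$.
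\end{enumerate}
\end{lemma}

For (ii), note that $a_n'=a_n/\gamma_n^s$ satisfies $a'_{n+1}\le(1-(\mu-s\kappa+o(1))\gamma_n)a_n'+O(\gamma_n)$, or the same inequality with $o(\gamma_n)$.

\section{Averages along the graph of a subdifferential}\label{s:geo}

\begin{definition}\label{d:reg}
A point $z\in\GG$ is \emph{regular} for $g$ if $J$ is differentiable at $z$, $z\in\ri J^{-1}(Jz)$, and the following holds. Let $t=t_j\downarrow0$ and $N=N_j\to\infty$. Let the families $(z_k)_{0\le k<N}$, which depend on $j$, satisfy
\begin{itemize}
\item[(a)] $\av z_k-z=O(t)$ and $\av\|z_k\|^2=O(1)$;
\item[(b)] $\av\scal{z_k-z}{Jz_k-Jz}=O(t^2)$;
\item[(c)] $\av\|Jz_{k+1}-Jz_k\|=O(t^2)$;
\item[(d)] $\inf_m\limsup_j\av\|[z_k]_m-z\|=0$.
\end{itemize}
Then
\begin{equation}\label{e:commute}
\av Jz_k-J(\av z_k)=o(t).
\end{equation}
\end{definition}

The points $z_k$ need not approach $z$. Conditions (a) and (b) give $O(t)$ in \eqref{e:commute} at once. Since $t$ will be the size of the statistical error, the gain from $O(t)$ to $o(t)$ is what identifies the limit law.

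\begin{theorem}\label{t:geo}
For every $g\in\Gamma_0(\GG)$, almost every point of $\GG$ is regular.
\end{theorem}

The proof uses a covering lemma. For $a\in\GG$ and $t>0$, let
\[
M(a,t)=\{h\in\BB:\varphi(a+h)+\varphi(a-h)-2\varphi(a)\le t^2\}.
\]
The second difference is convex and even in $h$, and lies between $0$ and $\|h\|^2$. Hence $M(a,t)$ is a symmetric convex body, it increases with $t$, it contains $t\BB$ if $t\le1$, and $M(a,2t)\subset4M(a,t)$. For $t\le1$ we call $\mathcal C(a,t)=a+\frac18M(a,t)$ a \emph{cell}. These sets are analogues of Macbeath regions \cite{ELR}. Their use for covering and rescaling is modeled on \cite{CG}, where the Monge--Amp\`ere measure is assumed to be doubling. We need no such assumption.

\begin{lemma}\label{l:cover}
For a measurable set $X\subset\GG$ and $\lambda\ge1$, put
\[
\mathcal D_\lambda X(z)=\sup\Big\{\frac{|X\cap\mathcal C(a,t)|}{|M(a,t)|}:\ 0<t\le1,\ z\in a+\lambda M(a,t)\Big\}.
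\]
Then $|\{\mathcal D_\lambda X>\varepsilon\}|\le(64\lambda+9)^d|X|/\varepsilon$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
On $a+M(a,t)$, the function $\varphi$ exceeds its tangent at $a$ by at most $t^2$. If $e,h\in\frac12M(a,t)$, its second difference at $a+e$ in the direction $h$ is therefore at most $2t^2$. So $\frac14M(a,t)\subset M(a+e,t)$. When $e\in\frac18M(a,t)$ we may exchange $a$ and $a+e$, which gives
\[
(\forall q\in\mathcal C(a,t))\qquad \tfrac14M(a,t)\subset M(q,t)\subset4M(a,t).
\]
Suppose that $\mathcal C(a,t)$ and $\mathcal C(a',t')$ share a point $q$ and that $t\le2t'$. Then
\[
M(a,t)\subset4M(q,t)\subset16M(q,t')\subset64M(a',t'),
\]
and hence $a+\lambda M(a,t)\subset a'+(64\lambda+9)M(a',t')$.

Consider the cells with $|X\cap\mathcal C(a,t)|>\varepsilon|M(a,t)|$. For $i=0,1,\dots$, select among those with $2^{-i-1}<t\le2^{-i}$ a maximal family of cells disjoint from each other and from the cells already selected. Every cell under consideration meets a selected one with $t\le2t'$. The enlargements of the countably many selected cells thus cover $\{\mathcal D_\lambda X>\varepsilon\}$. By disjointness, $\sum|M(a',t')|\le|X|/\varepsilon$.
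\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:geo}]
\emph{Step 1: the exceptional set.}
The functions $y\mapsto\operatorname{dist}(q,J^{-1}(y))$ are lower semicontinuous. The function $y\mapsto\dim J^{-1}(y)$ is Borel, because its superlevel sets are $\sigma$-compact. Apply Lusin's theorem to these functions, for a countable dense set of points $q$ and the image under $J$ of the standard Gaussian measure. Apply it also to $\nabla J$ and the Gaussian measure itself. We obtain a decreasing sequence of measurable sets $X_l\subset\GG$, with Gaussian measure tending to zero, such that:
\begin{itemize}
\item[(L1)] outside $X_l$, the derivative $\nabla J$ exists and equals a continuous function $D_l$ defined on $\GG$, with $\|D_l\|\le1$;
\item[(L2)] if $z,z_j'\notin X_l$ and $Jz_j'\to Jz$, then every point of $J^{-1}(Jz)$ is a limit of points of $J^{-1}(Jz_j')$, and these sets have the same dimension for large $j$.
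\end{itemize}
On a given ball, $\mathcal D_\lambda X_l$ depends only on the part of $X_l$ in a larger ball, and it decreases with $l$. By Lemma~\ref{l:cover} and Lemma~\ref{l:facts}(ii),(iv), almost every $z$ has the following properties: $\mathcal D_\lambda X_l(z)\to0$ for every $\lambda$; $z\notin X_l$ for large $l$; $J$ is differentiable at $z$; and $z\in\ri F$, where $F=J^{-1}(Jz)$.

Fix such a point and families satisfying (a)--(d). It suffices to show that every subsequence has a further subsequence along which \eqref{e:commute} holds.

\emph{Step 2: affine rescaling.}
Let $a_j=\av z_k$. By John's ellipsoid theorem, there is a self-adjoint positive definite $T_j$ such that $T_j\BB\subset M(a_j,t_j)\subset\sqrt d\,T_j\BB$. Put $Z_j=t_jT_j^{-1}$ and
\[
\varphi_j(u)=t_j^{-2}\big(\varphi(a_j+T_ju)-\varphi(a_j)-\scal{Ja_j}{T_ju}\big).
\]
Then $\|T_j\|\le1$, $\|Z_j\|\le\sqrt d$, $\varphi_j\ge\varphi_j(0)=0$, and $\varphi_j\le1$ on $\BB$. Pass to a subsequence such that $T_j\to T$, $Z_j\to Z$, and $\varphi_j$ epi-converges to $\Phi$. Set
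\[
\mathcal O=\operatorname{int}\dom\Phi\ni0,\qquad E=\ker T.
\]
Since $T_jZ_j=t_j\Id$, we have $\ran Z\subset E$.

Observe that $Z_j\nabla\varphi_j(u)=t_j^{-1}(J(a_j+T_ju)-Ja_j)$. As $J$ is nonexpansive,
\[
0\le\varphi_j(u+Z_jh)\le\varphi_j(u)+\scal{Z_j\nabla\varphi_j(u)}h+\tfrac12\|h\|^2 .
\]
Minimizing over $h$, and then passing to the limit, we obtain
\begin{equation}\label{e:Z}
\|Z_j\nabla\varphi_j\|^2\le2\varphi_j,\qquad
\Phi(u+Zh)\le2\Phi(u)+\|h\|^2,\qquad \Phi(Zh)\le\tfrac12\|h\|^2 .
\end{equation}
In particular, $\dom\Phi$ and $\mathcal O$ are invariant under translation by $\ran Z$.

Write $\delta_j(u,h)=\varphi_j(u+h)+\varphi_j(u-h)-2\varphi_j(u)$, and define $\delta$ from $\Phi$ in the same way. Let $\mathcal K\subset\mathcal O$ be compact. We claim that, for $u\in\mathcal K$ and large $j$,
\begin{equation}\label{e:comp}
C^{-1}\BB\subset T_j^{-1}M(a_j+T_ju,t_j)=\{h:\|T_jh\|\le1,\ \delta_j(u,h)\le1\}\subset C\BB .
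\end{equation}
The first inclusion holds because the $\varphi_j$ are uniformly bounded near $\mathcal K$. For the second, choose $\theta>0$ with $\theta\mathcal K\subset\BB$, and put $\lambda=\theta/(1+\theta)$. Since $\pm\lambda h=\lambda(u\pm h)+(1-\lambda)(-\theta u)$, every $h$ in the middle set satisfies $\delta_j(0,\lambda h)\le\lambda(1+2\varphi_j(u))+2\le C$. A fixed multiple of $h$ thus lies in $T_j^{-1}M(a_j,t_j)\subset\sqrt d\,\BB$.

By (a), the vectors $T_j^{-1}(z-a_j)$ are bounded. By \eqref{e:comp}, the cells $\mathcal C(a_j+T_ju,t_j)$ with $u\in\mathcal K$ therefore enter the definition of $\mathcal D_\lambda X_l(z)$ for one fixed $\lambda$. A bounded number of them cover $a_j+T_j\mathcal K$. Consequently
\begin{equation}\label{e:dens}
\lim_{l\to\infty}\limsup_{j\to\infty}\big|\{u\in\mathcal K:a_j+T_ju\in X_l\}\big|=0 .
\end{equation}

\emph{Step 3: the form of $\Phi$ on $E$.}
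Fix $h$. For almost every $u$,
\[
\delta_j(u,Z_jh)=\int_{-1}^1(1-|s|)\scal h{\nabla J(a_j+T_j(u+sZ_jh))h}\,ds .
\]
By (L1) and \eqref{e:dens}, the continuous function $\delta(\cdot,Zh)$ is the limit in $L^1_{\rm loc}(\mathcal O)$, as $l\to\infty$, of the functions $u\mapsto\scal h{D_l(z+Tu)h}$. These are invariant under translation by $E$. Hence $\delta(\cdot,Zh)$ is constant on $E\cap\mathcal O$.

For $u\in E\cap\mathcal O$, the continuous function $h\mapsto\Phi(u+Zh)-\Phi(Zh)$ thus has vanishing second differences, and so it is affine:
\begin{equation}\label{e:split}
(\forall h\in\GG)\qquad\Phi(u+Zh)=\Phi(u)+\Phi(Zh)+\scal{\sigma(u)}h .
\end{equation}
It follows that $\Phi+\lambda\scal{\sigma(\cdot)}h$ is convex on $E\cap\mathcal O$ for every $\lambda\in\RR$. Letting $\lambda\to\pm\infty$ shows that $\sigma$ is affine. Since $\sigma(0)=0$, it extends to a linear map on $E$. By continuity along segments, \eqref{e:split} extends to all $u\in E\cap\dom\Phi$. Combining it with $\Phi\ge0$ and \eqref{e:Z}, we get
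\begin{equation}\label{e:sigma}
(\forall u\in E)\qquad\|\sigma(u)\|^2\le2\Phi(u).
\end{equation}

\emph{Step 4: partial minima of $\Phi$ are affine.}
Let $p\in P_E(\ran\partial\Phi)$. In the manner of the $\mathcal U$-Lagrangian \cite{LOS}, define
\[
\ell_p(w)=\inf\{\Phi(u)-\scal pu:Tu=w\},\qquad w\in\ran T .
\]
This function is convex. It never equals $-\infty$, because $p$ differs from a subgradient of $\Phi$ by an element of $E^\perp$. It is finite near $0$, so it is continuous there and has a subgradient $\eta_p$ at $0$. We claim that
\begin{equation}\label{e:affine}
(\forall w\in(F-z)\cap\ran T)\qquad\ell_p(w)\le\ell_p(0)+\scal{\eta_p}w .
\end{equation}

Choose $\theta\in\left]0,1\right]$ such that $z-\theta w\in\ri F$ and $\ell_p$ is finite and continuous at $-\theta w$. Take $u_0\in E\cap\mathcal O$ and a small $\varepsilon>0$. By \eqref{e:dens}, there are an index $l$ with $z\notin X_l$ and, for large $j$, points $u_j\in u_0+\varepsilon\BB$ such that $z_j'=a_j+T_ju_j\notin X_l$. Along a subsequence, $u_j\to u$. By \eqref{e:Z}, $Jz_j'\to Jz$. So $z+Tu\in F$, and (L2) applies to $F_j=J^{-1}(Jz_j')$.

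Pick $q_j\in F_j$ with $q_j\to z+w$. The points $q_j'=z_j'-\theta(q_j-z_j')$ lie in the affine hull of $F_j$. They converge to $z+(1+\theta)Tu-\theta w$, which belongs to $\ri F$ if $\varepsilon$ is small. Take a simplex in $F$, of the same dimension as $F$, with this limit in its relative interior, and approximate its vertices by points of $F_j$. As the dimensions agree, these points span the affine hull of $F_j$, and the barycentric coordinates of $q_j'$ converge to positive numbers. Thus $q_j'\in F_j$ for large $j$.

Since $\varphi$ is affine on $F_j$, the function $\varphi_j$ is affine on $[u_j-\theta h_j,u_j+h_j]$, where $h_j=T_j^{-1}(q_j-z_j')$. In particular $\delta_j(u_j,\theta h_j)=0$, and \eqref{e:comp} shows that $(h_j)$ is bounded. A cluster point $h$ satisfies $T(u+h)=w$ and
\[
\theta\Phi(u+h)+\Phi(u-\theta h)\le(1+\theta)\Phi(u).
\]
Therefore
\[
\theta\ell_p(w)+\ell_p\big((1+\theta)Tu-\theta w\big)\le(1+\theta)\big(\Phi(u)-\scal pu\big).
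\]
Let $\varepsilon\to0$, and then take the infimum over $u_0\in E\cap\mathcal O$. Since $0\in\mathcal O$, this yields $\theta\ell_p(w)+\ell_p(-\theta w)\le(1+\theta)\ell_p(0)$. The subgradient inequality for $\ell_p(-\theta w)$ now gives \eqref{e:affine}.

\emph{Step 5: the limit of the empirical measures.}
Draw $k$ uniformly from $\{0,\dots,N-1\}$, and put $\uu_j=T_j^{-1}(z_k-a_j)$ and $\pp_j=\nabla\varphi_j(\uu_j)$. Then $\E\uu_j=0$. Condition (b) and firm nonexpansiveness give $\av\|Jz_k-Jz\|^2=O(t^2)$. Hence, by (a) and (b),
\begin{equation}\label{e:en}
\E\varphi_j(\uu_j)\le\E\scal{\uu_j}{\pp_j}=t_j^{-2}\av\scal{z_k-a_j}{Jz_k-Jz}\le C .
\end{equation}
Since $0\le\varphi_j$ everywhere and $\varphi_j\le1$ on $\BB$, we have $\|\pp_j\|\le1+\scal{\uu_j}{\pp_j}$. So $\E\|\pp_j\|\le C$.

To bound $\uu_j$, let $Y=\{u:\varphi_j(u)\le\frac12,\ \|T_ju\|\le1\}$. For $q$ in the polar set $Y^\circ$, convexity gives $\scal qu\le\max\{1,2\varphi_j(u),\|T_ju\|\}$. Because $\E\uu_j=0$, it follows that $\E|\scal q{\uu_j}|=2\E\scal q{\uu_j}_+\le C$. The inclusion $Y\cap(-Y)\subset\sqrt d\,\BB$ shows that the convex hull of $Y^\circ\cup(-Y^\circ)$ contains $d^{-1/2}\BB$. Thus $\E\|\uu_j\|\le C$.

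Along a subsequence, $(\uu_j,\pp_j)\Rightarrow(\uu,\pp)$. The limit is integrable. Almost surely $\pp\in\partial\Phi(\uu)$, by Lemma~\ref{l:facts}(iii), and $z+T\uu\in F$, by continuity of $J$. We claim that
\begin{equation}\label{e:cond}
\E[T\uu\mid P_E\pp]=0 .
\end{equation}
Let $f$ be bounded and Lipschitz on $E$, and put $f_k=f\big(t_j^{-2}P_ET_j(Jz_k-Ja_j)\big)$. As $P_ET_j\to P_ET=0$, condition (c) gives $\av|f_{k+1}-f_k|\to0$, and so $\av|f_{k+1}-f_k|^2\to0$. By (a) and the Cauchy--Schwarz inequality, for every fixed $m$,
\[
\E[f(P_E\pp)T\uu]=\lim_j\av f_k(z_k-z)=\lim_j\av f_k([z_k]_m-z).
\]
By (d), this quantity is zero, which proves \eqref{e:cond}.

\emph{Step 6: conclusion.}
Let $\bar\uu=\E[\uu\mid P_E\pp]$. It lies in $E$ by \eqref{e:cond}. Condition on $P_E\pp=p$. The inclusion $\pp\in\partial\Phi(\uu)$ implies $\Phi(\uu)-\scal p\uu=\ell_p(T\uu)$. By Jensen's inequality, \eqref{e:affine} and \eqref{e:cond},
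\[
\Phi(\bar\uu)-\scal p{\bar\uu}\le\E[\ell_p(T\uu)\mid P_E\pp=p]\le\ell_p(0).
\]
So $\bar\uu$ minimizes $\Phi-\scal p\cdot$ on $E$. Comparing it with $\bar\uu+Zh$ for small $h$, and using \eqref{e:split} and \eqref{e:Z}, we find $\sigma(\bar\uu)=Zp=Z\pp$. The vectors $Z_j\pp_j$ are bounded in $L^2$ by \eqref{e:Z} and \eqref{e:en}. Hence
\[
t_j^{-1}(\av Jz_k-Ja_j)=\E[Z_j\pp_j]\to\E[Z\pp]=\sigma(\E\uu).
\]

It remains to show that $\sigma(\E\uu)=0$. This needs an argument, because the $\uu_j$ may fail to be uniformly integrable. Let $f_r$ be continuous with compact support, with values in $[0,1]$, and equal to $1$ on $r\BB$. Given $\lambda>0$, for large $r$ we have $\lambda\E[1-f_r(\uu_j)]\le1$ for all $j$. Since $\varphi_j(0)=0$, Jensen's inequality gives
\[
\varphi_j\big(-\lambda\E[f_r(\uu_j)\uu_j]\big)=\varphi_j\big(\lambda\E[(1-f_r(\uu_j))\uu_j]\big)\le\lambda\E\varphi_j(\uu_j)\le C\lambda .
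\]
Letting $j\to\infty$ and then $r\to\infty$, we get $\Phi(-\lambda\E\uu)\le C\lambda$. By \eqref{e:sigma}, $\lambda^2\|\sigma(\E\uu)\|^2\le2C\lambda$ for every $\lambda>0$. Thus $\sigma(\E\uu)=0$.
\end{proof}

\section{Algorithm and asymptotic normality}\label{s:main}

The following is \cite[Algorithm 3.1]{RVV} with $\tau_n\equiv1$, applied to the operators $B-b$ and $\partial g(\cdot-c)$.

\begin{algorithm}\label{a:1}
Let $U$ be self-adjoint and positive definite on $\GG$, with $R=U^{-1}-LP_VL^*$ positive semidefinite. Let $(\omega_n)_{n\ge0}$ be independent and identically distributed, and let $G$ be a measurable map such that
\[
(\forall x\in V)\qquad \E\,G(x,\omega_0)=Bx,\qquad \E\|G(x,\omega_0)\|^2\le C(1+\|x\|^2).
\]
Assume that $x\mapsto G(x,\omega_0)$ is continuous in mean square. Given $x_0\in V$ and $v_0\in\GG$, iterate
\begin{equation}\label{e:alg}
\left\lfloor
\begin{array}{l}
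r_n=G(x_n,\omega_n)-b\\
p_n=P_V\big(x_n-\gamma_n(L^*v_n+r_n)\big)\\
v_{n+1}=(\Id+\gamma_n^{-1}U\partial g^*)^{-1}\big(v_n+\gamma_n^{-1}U(Lp_n-c)\big)\\
x_{n+1}=P_V\big(x_n-\gamma_n(L^*v_{n+1}+r_n)\big).
\end{array}\right.
\end{equation}
Set $(\bar x_n,\bar v_n)=\frac1n\sum_{k=1}^n(x_k,v_k)$.
\end{algorithm}

Replacing $\HH,B,L,G$ by $V,P_VB|_V,L|_V,P_VG$ changes neither the problem nor the iterates. We therefore assume from now on that $V=\HH$. Define the Lipschitz map
\[
\Theta\colon\HH\times\GG\to\HH\times\GG\colon(x,z)\mapsto\big(Bx+L^*(z-Jz),\ Lx-Jz\big).
\]
The solutions of \eqref{e:kkt} are the pairs $(x,z-Jz)$ with $\Theta(x,z)=(b,c)$.

\begin{definition}
A datum $(b,c)$ is \emph{regular} if $(b,c)=\Theta(x^\star,z^\star)$, where $B$ is differentiable at $x^\star$, $z^\star$ is regular for $g$, and $\nabla\Theta(x^\star,z^\star)$ is invertible. We then put $y^\star=Jz^\star$ and $v^\star=z^\star-y^\star$.
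\end{definition}

Lemma~\ref{l:data} shows that $S$ is single-valued and differentiable at a regular datum. Let $K=(K_1,K_2)\colon\HH\to\HH\times\GG$ be its derivative with respect to $b$. The same lemma shows that $K_1$ maps $\TT=\ran K_1$ bijectively onto itself. Put
\[
H=(K_1|_\TT)^{-1},\qquad\Pi=P_\TT,\qquad\xi_n^\star=G(x^\star,\omega_n)-Bx^\star,\qquad\Sigma=\operatorname{Cov}(\xi_0^\star).
\]

\begin{theorem}\label{t:main}
In the setting of Problem~\ref{p:prob}, almost every datum for which \eqref{e:kkt} has a solution is regular.

Let $(b,c)$ be regular. There are $\kappa_0>0$ and a nondecreasing function $\psi$ with $\psi(0+)=0$, both independent of the noise, the steps and the starting point, with the following property. If \eqref{e:steps} holds with $\kappa<\kappa_0$, then Algorithm~\ref{a:1} satisfies $x_n\to x^\star$ a.s., and the following hold.
\begin{enumerate}
\item $\gamma_n^{-1/2}(x_n-x^\star)\Rightarrow\mathsf N(0,\Lambda)$, where $\Lambda$ is the covariance on $\TT$ that solves
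\[
H\Lambda+\Lambda H^*-\kappa\Lambda=\Pi\Sigma\Pi .
\]
\item If $\kappa>0$, then $\sqrt n\,(\bar x_n-x^\star,\bar v_n-v^\star)\Rightarrow\mathsf N(0,K\Sigma_\kappa K^*)$, where
\[
\Sigma_\kappa=(\Id-\kappa K_1)^{-1}\big(\Sigma-\kappa K_1\Sigma-\kappa\Sigma K_1^*+\kappa\Lambda\big)(\Id-\kappa K_1^*)^{-1}=\Sigma+O(\kappa).
\]
\item If $\kappa=0$ and $\sqrt{n\gamma_n}\,\psi(\gamma_n)\to0$, then
\begin{equation}\label{e:eff}
\sqrt n\,(\bar x_n-x^\star,\bar v_n-v^\star)=-\frac1{\sqrt n}\sum_{k<n}K\xi_k^\star+o_\PP(1)\Rightarrow\mathsf N(0,K\Sigma K^*).
\end{equation}
Such steps exist. One sequence, depending only on $B,g,L,V,U$, serves for almost every solvable datum.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. We write $\tilde x=x-x^\star$, $\tilde y=y-y^\star$ and $\tilde v=v-v^\star$.

\begin{lemma}\label{l:data}
Let $(b,c)$ be regular. Then the following hold.
\begin{enumerate}
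\item $S(b,c)=\{(x^\star,v^\star)\}$. There are linear maps $K,K'$ such that, as $(b',c')\to0$,
\[
\varnothing\ne S(b+b',c+c')\subset(x^\star,v^\star)+Kb'+K'c'+o(\|b'\|+\|c'\|)\BB .
\]
\item Let $x\in\HH$ and $(y,v)\in\gra\partial g$. Put $\Delta=\scal{\tilde y}{\tilde v}$ and $e=Lx-c-y$. Then
\[
\min\{\|\tilde x\|^2,1\}\le C\big(\|Bx-Bx^\star\|^2+\Delta+\|e\|^2\big).
\]
If $\tilde x=O(t)$, $\Delta=O(t^2)$ and $e=o(t)$ as $t\to0$, then $\tilde x-\Pi\tilde x=o(t)$.
\item The convex function $D(v)=g(y^\star)+g^*(v)-\scal{y^\star}v$ satisfies
\[
\|\tilde v\|\le C\big(\sqrt{D(v)}+D(v)+\|L^*\tilde v\|\big).
\]
In the situation of {\rm(ii)}, $D(v)\le\Delta$.
\item $\ker K_1=\TT^\perp$, and $H$ is $\mu_0$-strongly monotone on $\TT$ for some $\mu_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Up to the sign of $c$, the map $S$ is the inverse of the maximally monotone operator $(x,v)\mapsto(Bx+L^*v,\partial g^*(v)-Lx)$. Since $\nabla\Theta(x^\star,z^\star)$ is invertible, $(x^\star,v^\star)$ is isolated in the convex set $S(b,c)$, which is thus a singleton. A point where a maximally monotone operator has a nonempty bounded value is interior to its domain, and the operator is locally bounded there. As the graph is closed, solutions for nearby data exist and tend to $(x^\star,v^\star)$. The expansion follows by linearizing $\Theta$ and $J$.

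(ii): The number $\Delta$ is the sum of the nonnegative terms $D(v)$ and $g(y)+g^*(v^\star)-\scal y{v^\star}$. Lemma~\ref{l:facts}(i) gives $(y',v')\in\gra\partial g$ with $\|y'-y\|\le\eta\sqrt\Delta$ and $\|v'-v^\star\|\le\sqrt\Delta/\eta$. Then $(x,v')\in S(b+b',c+c')$, where
\[
b'=Bx-Bx^\star+L^*(v'-v^\star),\qquad c'=e+y-y'.
\]
With $\eta=1$, part (i) gives the inequality when the sum in parentheses is small. Otherwise the inequality is trivial. For the second claim, part (i) gives $\|\tilde x-\Pi\tilde x\|\le C\eta t+o(t)$ for every fixed $\eta>0$.

(iii): Take $(y',v')\in\gra\partial g$ with $\|y'-y^\star\|$ and $\|v'-v\|$ at most $\sqrt{D(v)}$. Then
\[
(x^\star,v')\in S\big(b+L^*(v'-v^\star),\,c+y^\star-y'\big).
\]
By (i), the bound holds when $f(v)=D(v)+\|L^*\tilde v\|$ is at most some $\varepsilon>0$. If $\varepsilon<f(v)<\infty$, apply it to $v^\star+\varepsilon\tilde v/f(v)$, where $f\le\varepsilon$ by convexity. This gives $\|\tilde v\|\le Cf(v)$.

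(iv): Let $h$ be small and $(x,v)\in S(b+h,c)$. By (ii) with $e=0$,
\[
\scal h{\tilde x}\ge\beta\|Bx-Bx^\star\|^2+\Delta\ge\mu_0\|\tilde x\|^2 .
\]
Hence $\scal h{K_1h}\ge\mu_0\|K_1h\|^2$ for all $h$. A monotone linear map has the same kernel as its adjoint, and the claims follow.
\end{proof}

Put $\xi_n=G(x_n,\omega_n)-Bx_n$ and $\FF_n=\sigma(\omega_0,\dots,\omega_{n-1})$. Define
\[
e_{n+1}=\gamma_nR(v_{n+1}-v_n),\qquad y_{n+1}=Lx_{n+1}-c-e_{n+1}.
\]
Since $p_n=x_{n+1}+\gamma_nL^*(v_{n+1}-v_n)$, the iteration \eqref{e:alg} reads
\begin{equation}\label{e:it}
v_{n+1}\in\partial g(y_{n+1}),\qquad
\frac{x_{n+1}-x_n}{\gamma_n}+L^*\tilde v_{n+1}+Bx_n-Bx^\star+\xi_n=0 .
\end{equation}
With $\|v\|_R^2=\scal v{Rv}$ and $\Delta_n=\scal{\tilde y_n}{\tilde v_n}\ge0$, set
\[
W_n=\|\tilde x_n\|^2+\gamma_n^2\|\tilde v_n\|_R^2,\qquad
Q_n=\frac{2\Delta_{n+1}}{\gamma_n}+\|L^*\tilde v_{n+1}\|^2+\|v_{n+1}-v_n\|_R^2 .
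\]
Note that $\Delta_{n+1}\le\gamma_nQ_n$ and $\|e_{n+1}\|^2\le C\gamma_n^2Q_n$. Expanding $\|\tilde x_{n+1}+\gamma_nL^*\tilde v_{n+1}\|^2$ with $L\tilde x_{n+1}=\tilde y_{n+1}+e_{n+1}$, and using \eqref{e:it} and $\gamma_{n+1}\le\gamma_n$, we obtain
\begin{equation}\label{e:energy}
W_{n+1}+\gamma_n^2Q_n\le\|\tilde x_n-\gamma_n(Bx_n-Bx^\star+\xi_n)\|^2+\gamma_n^2\|\tilde v_n\|_R^2 .
\end{equation}
The variable metric in $W_n$ is the one used in \cite{RVV}.

\begin{lemma}\label{l:mom}
Let $(b,c)$ be regular. There is $\kappa_0\in\left]0,\min\{1,\mu_0\}\right]$ such that the following hold under \eqref{e:steps} with $\kappa<\kappa_0$. Almost surely, $W_n\to0$ and $\sum_n\gamma_n^2Q_n<\infty$. Moreover, there are $n_0$ and decreasing events $A_n\in\FF_n$, whose intersection $A$ has probability as close to $1$ as desired, such that for $n\ge n_0$ we have $W_n\le2$ on $A_n$ and
\begin{equation}\label{e:mom}
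\E[1_{A_n}W_n]\le C\gamma_n,\qquad\sum_{n\le k\le n+4/\gamma_n}\E[1_{A_k}Q_k]\le\frac C{\gamma_n}.
\end{equation}
\end{lemma}

\begin{proof}
Take $n_0$ so large that $\gamma_n\le\min\{1,\beta/2\}$ and $\gamma_{n+1}^{-1}-\gamma_n^{-1}\le1$ for $n\ge n_0$. By Lemma~\ref{l:data}(ii),(iii),
\[
\min\{W_{n+1},1\}\le C\big(\|Bx_{n+1}-Bx^\star\|^2+\gamma_nQ_n\big).
\]
Put $W_n'=W_n-\beta\gamma_n\|Bx_n-Bx^\star\|^2$, so that $W_n/2\le W_n'\le W_n$. By cocoercivity, the conditional expectation of the right side of \eqref{e:energy} is at most $W_n'+C\gamma_n^2(1+W_n')$. Therefore, for some $\mu>0$ independent of the noise and the steps,
\[
\E\big[W_{n+1}'+\mu\gamma_n\min\{W_{n+1}',1\}+\tfrac12\gamma_n^2Q_n\,\big|\,\FF_n\big]\le W_n'+C\gamma_n^2(1+W_n').
\]
Apply Lemma~\ref{l:rec}(i) to $W_n'$ plus the partial sums of the other two terms on the left. Almost surely, both series converge and $W_n'$ has a limit. This limit is $0$, because $\sum_n\gamma_n=\infty$.

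Let $A_n=\{W_k'\le1\text{ for }n_0\le k\le n\}$. Then $\PP(A)\to1$ as $n_0\to\infty$. The numbers $w_n=\E[1_{A_n}W_n']$ satisfy
\[
(1+\mu\gamma_n)w_{n+1}+\tfrac12\gamma_n^2\E[1_{A_n}Q_n]\le w_n+C\gamma_n^2 .
\]
With $\kappa_0=\min\{1,\mu_0,\mu\}$, Lemma~\ref{l:rec}(ii) gives $w_n=O(\gamma_n)$. The second bound follows by summation, since $\gamma_k\ge\gamma_n/5$ in the stated range.
\end{proof}

The deviation from the linearized problem is
\begin{equation}\label{e:rho}
\rho_k=(\tilde x_{k+1},\tilde v_{k+1})+K\Big(\xi_k+\frac{x_{k+1}-x_k}{\gamma_k}\Big).
\end{equation}
It need not be small, but its local averages are. The next lemma, which proves this, is deterministic. A \emph{window} is a finite solution $(x_k,v_k)_{0\le k\le N}$ of \eqref{e:it}, with arbitrary vectors $\xi_k$ and with steps such that
\[
\gamma_0=t^2\le1,\qquad1\le Nt^2\le4,\qquad0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le1 .
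\]
Thus $t^2/5\le\gamma_k\le t^2$. Its \emph{size} is
\[
\Xi=\av Q_k+\frac{\av\|\tilde x_k\|^2+\|\tilde x_0\|^2+\|\tilde x_N\|^2+\|\av\xi_k\|^2}{t^2}
+\sum_{m=1,2,4,\dots}\sqrt m\,\av\|[\xi_k]_m\|^2 .
\]

\begin{lemma}\label{l:win}
Let $(b,c)$ be regular. Every window satisfies $\|\av\rho_k\|\le C(t\sqrt\Xi+t^2\Xi)$. For $\Gamma>0$, let $\psi_\Gamma(\gamma)$ be the supremum of $\|\av\rho_k\|/t$ over all windows with $t^2\le\gamma$ and $\Xi\le\Gamma$. Then $\psi_\Gamma(\gamma)\to0$ as $\gamma\to0$.
\end{lemma}

\begin{proof}
Let $\theta=\av\big(\xi_k+(x_{k+1}-x_k)/\gamma_k\big)$. Summation by parts gives $\|\theta\|\le Ct\sqrt\Xi$. By \eqref{e:it},
\begin{equation}\label{e:avg}
\av Bx_k+L^*\av v_{k+1}=b-\theta .
\end{equation}
So $\|L^*\av\tilde v_{k+1}\|\le Ct\sqrt\Xi$. Also $D(\av v_{k+1})\le\av\Delta_{k+1}\le t^2\Xi$. Lemma~\ref{l:data}(iii) yields $\|\av\tilde v_{k+1}\|\le C(t\sqrt\Xi+t^2\Xi)$, and the first claim follows.

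Now take a sequence of windows with $\Xi\le\Gamma$ and $t\to0$. Put $z_k=y_{k+1}+v_{k+1}$, so that $Jz_k=y_{k+1}$. We check (a)--(d) of Definition~\ref{d:reg} at $z^\star$.

We have $\av\|e_{k+1}\|^2=O(t^4)$, and hence $\av\|\tilde y_{k+1}\|^2=O(t^2)$. Together with the bounds above, this gives (b) and the first part of (a). Since $\Delta_{k+1}\le t^2N\Gamma\le4\Gamma$, Lemma~\ref{l:data}(iii) gives $\|\tilde v_{k+1}\|^2\le C(1+Q_k)$. This proves the second part of (a). By \eqref{e:it}, $\av\|x_{k+1}-x_k\|=O(t^2)$, which gives (c).

For (d), let $\NN$ be the linear span of $\partial g(y^\star)-v^\star$. By monotonicity, $\scal w{\tilde y_{k+1}}\le\Delta_{k+1}$ for all $w\in\partial g(y^\star)-v^\star$. Since $v^\star\in\ri\partial g(y^\star)$,
\begin{equation}\label{e:sharp}
\|P_\NN\tilde y_{k+1}\|\le C\Delta_{k+1}.
\end{equation}
Thus $\av\|P_\NN L\tilde x_{k+1}\|=O(t^2)$. Fix a power of two $m$. Apply $P_\NN L$ to \eqref{e:it}, average over $m$ consecutive indices, and sum the first term by parts. This gives
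\[
\av\|P_\NN LL^*[\tilde v_{k+1}]_m\|\le Cm^{-1}+Cm^{-1/4}+O(t).
\]
The graph of $\partial g$ is closed, $\av\|\tilde y_{k+1}\|^2\to0$, and $\av\|\tilde v_{k+1}\|^2=O(1)$. Hence $\av\|P_{\NN^\perp}\tilde v_{k+1}\|\to0$. Finally, $L^*$ is injective on $\NN$, since otherwise $v^\star$ would not be the only multiplier. So $P_\NN LL^*$ is invertible on $\NN$, and (d) follows.

Put $x'=\av x_{k+1}$, $y'=J(\av z_k)$ and $v'=\av z_k-y'\in\partial g(y')$. By \eqref{e:commute}, $y'=\av y_{k+1}+o(t)$ and $v'=\av v_{k+1}+o(t)$. The operator $B$ is Lipschitz and differentiable at $x^\star$, so for each $\varepsilon>0$ its linearization error is at most $\varepsilon\|\tilde x\|+C_\varepsilon\|\tilde x\|^2$. Hence $\av Bx_k=Bx'+o(t)$. By \eqref{e:avg},
\[
(x',v')\in S\big(b-\theta+o(t),\,c+o(t)\big).
\]
Lemma~\ref{l:data}(i) now gives $\av\rho_k=o(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
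\emph{Genericity.} By Theorem~\ref{t:geo} and Lemma~\ref{l:facts}(iv), the pairs $(x,z)$ such that $B$ is not differentiable at $x$, or $z$ is not regular, form a null set. The image of this set under $\Theta$ is null. So is the image of the set where $\nabla\Theta$ is singular. All other points of $\ran\Theta$ are regular data.

\emph{The remainder.} Fix a regular datum and an event $A$ as in Lemma~\ref{l:mom}. Write $\|Y\|_A=\E[1_A\|Y\|]$. Since $\PP(A)$ can be made close to $1$, it suffices to prove the $o_\PP$ estimates on $A$.

Consider a window of the run starting at $n\ge n_0$. On $A$ we may replace $\xi_k$ by the martingale differences $1_{A_k}\xi_k$, which have bounded variance. With \eqref{e:mom}, this gives $\E[1_A\Xi]\le C$. Splitting according to whether $\Xi\le\Gamma$, we deduce from Lemma~\ref{l:win} that
\[
\|\av\rho_k\|_A\le Ct\big(\psi_\Gamma(t^2)+\Gamma^{-1/2}+t\big),
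\]
with $C$ independent of $\Gamma$. Define
\[
\psi(\gamma)=\sqrt\gamma+\inf_{\Gamma=1,2,\dots}\big(\psi_\Gamma(2\gamma)+\Gamma^{-1/2}\big).
\]
This function is nondecreasing, and $\psi(0+)=0$.

A sum over $n\le k<n+N$ with $N\le1/\gamma_n$ is the difference of the sums over two windows that end at $n+N+\lceil1/\gamma_{n+N}\rceil$. Hence, for all such $N$,
\[
\Big\|\sum_{n\le k<n+N}\rho_k\Big\|_A\le C\gamma_n^{-1/2}\psi(\gamma_n/2).
\]
Cut the indices $k\ge n_0$ into consecutive blocks, the block starting at $n$ having length $\lfloor1/\gamma_n\rfloor$. Within it, $\gamma_k\ge\gamma_n/2$. Let $\rho_k'$ be the mean of $\rho$ over the block containing $k$, and let $\pi_k=\sum_{n_0\le i<k}(\rho_i-\rho_i')$. Then
\begin{equation}\label{e:dec}
\rho_k=\rho_k'+\pi_{k+1}-\pi_k,\qquad
\|\rho_k'\|_A\le C\gamma_k^{1/2}\psi(\gamma_k),\qquad
\|\pi_k\|_A\le C\gamma_k^{-1/2}\psi(\gamma_k).
\end{equation}
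By mean-square continuity and dominated convergence, we also have
\begin{equation}\label{e:noise}
\E\big[1_{A_k}\|\xi_k-\xi_k^\star\|^2\big]\to0 .
\end{equation}

\emph{The linear recursion.} Define $\chi_n\in\TT$ by $\chi_0=0$ and
\[
(\Id+\gamma_nH)\chi_{n+1}=\chi_n-\gamma_n\Pi\xi_n^\star .
\]
We have $\|(\Id+\gamma_nH)^{-1}\|\le(1+\mu_0\gamma_n)^{-1}$ and $\kappa<\mu_0$. So the coefficients of the $\xi_k^\star$ in $\chi_n$ are uniformly $O(\gamma_n)$, and $\Lambda_n=\operatorname{Cov}(\chi_n)/\gamma_n$ is bounded by Lemma~\ref{l:rec}(ii). With $\Lambda_n'=\operatorname{Cov}(\chi_n,\sum_{k<n}\xi_k^\star)$,
\begin{gather*}
\Lambda_{n+1}=\Lambda_n+\gamma_n\big(\Pi\Sigma\Pi+\kappa\Lambda_n-H\Lambda_n-\Lambda_nH^*+o(1)\big),\\
(\Id+\gamma_nH)\Lambda_{n+1}'=\Lambda_n'-\gamma_n\Pi\Sigma .
\end{gather*}
Both recursions are contractive in the Frobenius norm at a rate proportional to $\gamma_n$. Hence $\Lambda_n\to\Lambda$ and $\Lambda_n'\to-K_1\Sigma$. By Lindeberg's theorem, $\gamma_n^{-1/2}\chi_n$ and $n^{-1/2}\sum_{k<n}\xi_k^\star$ are jointly asymptotically normal.

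\emph{Proof of} (i). We first treat the component in $\TT$. Let $\rho_{k,1}$ be the first component of $\rho_k$, and put $\zeta_k=H\Pi\rho_{k,1}-\Pi(\xi_k-\xi_k^\star)$. Since $HK_1=\Pi$,
\[
(\Id+\gamma_kH)\Pi\tilde x_{k+1}=\Pi\tilde x_k-\gamma_k\Pi\xi_k^\star+\gamma_k\zeta_k .
\]
By \eqref{e:noise}, the construction leading to \eqref{e:dec} gives $\zeta_k=\zeta_k'+\nu_{k+1}-\nu_k$, with $\|\zeta_k'\|_A=o(\gamma_k^{1/2})$ and $\|\nu_k\|_A=o(\gamma_k^{-1/2})$. The vectors $d_k=\Pi\tilde x_k-\chi_k-\gamma_k\nu_k$ satisfy
\[
(\Id+\gamma_kH)d_{k+1}=d_k+\gamma_k\zeta_k'+\big((\gamma_k-\gamma_{k+1})\Id-\gamma_k\gamma_{k+1}H\big)\nu_{k+1}.
\]
Thus $(1+\mu_0\gamma_k)\|d_{k+1}\|_A\le\|d_k\|_A+o(\gamma_k^{3/2})$. Lemma~\ref{l:rec}(ii) gives
\begin{equation}\label{e:tan}
\Pi\tilde x_n=\chi_n+o_\PP(\gamma_n^{1/2}).
\end{equation}

For the orthogonal component, fix $\varepsilon\in\left]0,1/2\right[$. By \eqref{e:mom}, for large $n$ there is a deterministic $k\in[n-\varepsilon/\gamma_n,n]$ with $\E[1_AQ_{k-1}]\le C/\varepsilon$. Lemma~\ref{l:data}(ii),(iii) then gives $W_k=\|\Pi\tilde x_k\|^2+o_\PP(\gamma_n)$ on $A$. By \eqref{e:energy} and the monotonicity of $B$,
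\[
W_n-W_k\le\sum_{i=k}^{n-1}\big(\gamma_i^2\|Bx_i-Bx^\star+\xi_i\|^2-2\gamma_i\scal{\tilde x_i}{\xi_i}\big).
\]
By \eqref{e:mom} and the orthogonality of martingale differences, the right side has $\|\cdot\|_A$ at most $C\sqrt\varepsilon\,\gamma_n$. The same bound holds for $\|\chi_k\|^2-\|\chi_n\|^2$, since $\E\|\chi_n-\chi_k\|^2\le C\varepsilon\gamma_n$. Together with \eqref{e:tan}, this shows that on $A$
\[
\|\tilde x_n-\Pi\tilde x_n\|^2\le W_n-\|\Pi\tilde x_n\|^2\le Y_n+o_\PP(\gamma_n),\qquad\|Y_n\|_A\le C\sqrt\varepsilon\,\gamma_n .
\]
As $\varepsilon$ is arbitrary, $\tilde x_n=\chi_n+o_\PP(\gamma_n^{1/2})$. This proves (i).

\emph{Proof of} (ii) \emph{and} (iii). In both cases $\sqrt{n\gamma_n}\,\psi(\gamma_n)\to0$ and $\gamma_n^{-1}=O(n)$. So \eqref{e:dec} gives $\sum_{k<n}\rho_k=o_\PP(\sqrt n)$. By \eqref{e:rho} and \eqref{e:noise},
\begin{equation}\label{e:rep}
\sqrt n\,(\bar x_n-x^\star,\bar v_n-v^\star)=-K\theta_n+o_\PP(1),\qquad
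\theta_n=\frac1{\sqrt n}\Big(\sum_{k<n}\xi_k^\star+I_n\Big),
\end{equation}
where
\[
I_n=\sum_{k<n}\frac{x_{k+1}-x_k}{\gamma_k}
=\frac{\tilde x_n}{\gamma_{n-1}}-\frac{\tilde x_0}{\gamma_0}-\sum_{k=1}^{n-1}(\gamma_k^{-1}-\gamma_{k-1}^{-1})\tilde x_k .
\]

If $\kappa>0$, then $n\gamma_n\to1/\kappa$, and \eqref{e:mom} gives $I_n=\kappa n(x_n-\bar x_n)+o_\PP(\sqrt n)$. Substituting the first component of \eqref{e:rep}, we obtain
\[
(\Id-\kappa K_1)\theta_n=\frac1{\sqrt n}\sum_{k<n}\xi_k^\star+\kappa\sqrt n\,\chi_n+o_\PP(1).
\]
The right side is asymptotically normal with covariance $\Sigma-\kappa K_1\Sigma-\kappa\Sigma K_1^*+\kappa\Lambda$. Since $\kappa\|K_1\|\le\kappa/\mu_0<1$, this proves (ii).

If $\kappa=0$, use $(\gamma_k^{-1}-\gamma_{k-1}^{-1})\gamma_k^{1/2}\le2(\gamma_k^{-1/2}-\gamma_{k-1}^{-1/2})$ and \eqref{e:mom}. They give $I_n=O_\PP(\gamma_n^{-1/2})=o_\PP(\sqrt n)$, which proves \eqref{e:eff}.

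To construct admissible steps, let $\kappa_k=(k+1)^{-1/4}+\psi((k+1)^{-3/4})$ and $\gamma_n^{-1}=\sum_{k\le n}\kappa_k$. Then $\kappa_k\downarrow0$, $\gamma_n\le(n+1)^{-3/4}$, and $n\gamma_n\psi(\gamma_n)^2\le\psi((n+1)^{-3/4})\to0$.

Finally, on a Borel set of regular data of full measure, each $\psi_\Gamma(\gamma)$ is a supremum of a Borel function over countably many finite-dimensional parameter spaces. Its strict superlevel sets are analytic, so $\psi(\gamma)$ is Lebesgue measurable in the datum. By Egorov's theorem, $\psi(\gamma)\to0$ uniformly on each of countably many sets that cover almost all these data. A diagonal choice gives one nondecreasing function, vanishing at $0+$, that dominates $\psi$ near zero on each of these sets. Use it in place of $\psi$ in the construction above.
\end{proof}

\begin{remark}\
\begin{itemize}
\item The covariance $K\Sigma K^*$ cannot be improved in general. Suppose that $B$ is known, that $b$ is unknown, and that the noise is additive and nondegenerate Gaussian. Observing $r_0,\dots,r_{n-1}$ then amounts to observing $n$ independent $\mathsf N(b,\Sigma)$ vectors. The local asymptotic minimax bound for estimating $S(b,c)$ is $\mathsf N(0,K\Sigma K^*)$ \cite[Theorem 8.11]{vdV}. For general sampling models, the corresponding primal bound is proved in \cite{DR,DDJ} under the smoothness hypotheses of those papers.
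\item Averaging is essential for the dual variable. If $L=U=\Id$ and $g$ is the indicator function of $\{0\}$, then $v_{n+1}=v^\star-\xi_n^\star$ for $n\ge1$.
\item In \cite{DDJ} the iterates are compared with their projections onto an active manifold. Here the subspace $E$ and the function $\Phi$ replace that manifold, and they may change from one scale to the next. The passage to a limiting occupation measure in Step 5 follows the usual approach to stochastic averaging \cite{Kurtz}.
\item The setting is narrower than that of \cite{RVV} in two respects: the spaces are finite-dimensional, and the set-valued operator is a subdifferential. Some restriction on this operator is needed. If $\partial g$ is replaced by a rotation through a right angle, with $B=0$, $L=U=\Id$ and no noise, then $\|\tilde x_{n+1}\|^2=\|\tilde x_n\|^2/(1+\gamma_n^2)$. So $x_n$ does not tend to $x^\star$ unless it starts there.
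\item We do not claim \eqref{e:eff} for the steps $(n+1)^{-\alpha}$ and arbitrary $B$ and $g$. Even the smooth theory \cite{PJ} uses a H\"older bound on the linearization error for these steps.
\end{itemize}
\end{remark}

\section{Application to forward-backward splitting and structured problems}\label{s:app}

If $L$ is surjective and $B$ is differentiable, the term $c$ need not be perturbed. This covers the stochastic forward-backward method, and hence the projected stochastic gradient method on any closed convex set.

\begin{corollary}\label{c:fb}
Suppose that $L(V)=\GG$ and that $B$ is differentiable. For every $c$, almost every $b$ such that $S(b,c)\ne\varnothing$ gives a regular datum. In particular, for every $g\in\Gamma_0(\HH)$ and almost every $b\in\ran(B+\partial g)$, the conclusions of Theorem~\ref{t:main} hold for
\begin{equation}\label{e:fb}
x_{n+1}=\prox_{\gamma_ng}\big(x_n-\gamma_n(G(x_n,\omega_n)-b)\big).
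\end{equation}
\end{corollary}

\begin{proof}
As before, let $V=\HH$. Let $L^\dagger$ be a linear right inverse of $L$. The pairs $(x,z)$ with $Lx-Jz=c$ are given by $x=k+L^\dagger(c+Jz)$, where $(k,z)\in\ker L\times\GG$. In these variables, the first component of $\Theta$ is a Lipschitz map between spaces of equal dimension. Where $J$ is differentiable, the derivative of this map is invertible if and only if $\nabla\Theta$ is. The first claim follows from Theorem~\ref{t:geo} and Lemma~\ref{l:facts}(iv). For the second, take $L=U=\Id$ and $c=0$. Then $R=0$, and \eqref{e:it} reduces to \eqref{e:fb}.
\end{proof}

The exceptional set can contain points where the solution map is as smooth as possible.

\begin{example}\label{ex}
On $\RR^2$, let $B=0$, $L=U=\Id$, and
\[
g(s,w)=|w|+\max\{w,s^2\}.
\]
If $|b_2|<1$, the unique minimizer of $g-\scal b\cdot$ is $(b_1/2,0)$. So $S(b,c)=\{(c+(b_1/2,0),b)\}$ is linear near the origin. At the datum $(0,0)$, strict complementarity holds as well, since $\partial g(0)=\{0\}\times[-1,2]$.

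Let the noise be additive with independent components. The first takes the values $\pm1$ with equal probability. The second equals $1$ with probability $4/5$ and $-4$ with probability $1/5$. Run \eqref{e:fb} with $b=0$, $x_0=0$ and $\gamma_n=(n+1)^{-2/3}$. Write $x_n=(s_n,w_n)$ and $\varsigma_n=s_n/\sqrt{\gamma_n}$. Theorem~\ref{t:main}(i) would give $\varsigma_n\Rightarrow\mathsf N(0,1/4)$. We show that this is false.

The optimality condition for the proximal step gives
\[
s_{n+1}=\frac{s_n-\gamma_n\xi_{n,1}}{1+2\gamma_n\lambda_n},
\]
where $\lambda_n\in[0,1]$, and $\lambda_n=0$ if $w_{n+1}>s_{n+1}^2$. It also gives $w_n\ge0$ by induction, and $w_{n+1}\ge2\gamma_n$ when $\xi_{n,2}=-4$. For large $n$ we therefore have $\lambda_n=0$ whenever $|\varsigma_n|\le1$ and $\xi_{n,2}=-4$.

Let $f$ be smooth, with $f'$ compactly supported, $sf'(s)\ge0$ everywhere, and $sf'(s)>0$ for $0<|s|\le1$. Taylor's formula gives
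\[
\frac{\E f(\varsigma_{n+1})-\E f(\varsigma_n)}{\gamma_n}
=\E\big[\tfrac12f''(\varsigma_n)-2\varsigma_nf'(\varsigma_n)\big]
+2\E\big[(1-\lambda_n)\varsigma_nf'(\varsigma_n)\big]+o(1).
\]
Suppose that $\varsigma_n\Rightarrow\mathsf N(0,1/4)$. The first term tends to zero, by Gaussian integration by parts. The second is at least $\frac25\E[\varsigma_nf'(\varsigma_n)1_{|\varsigma_n|\le1}]$, which has a positive limit. Then $\E f(\varsigma_n)\to\infty$, which is impossible because $f$ is bounded.
\end{example}

\subsection{Polyhedral penalties}

Sums of composite terms $\sum_ig_i(L_ix-c_i)$ fit Problem~\ref{p:prob} on the product of the dual spaces. When the $g_i$ are polyhedral, as for $\ell^1$ penalties and linear constraints, the usual steps $(n+1)^{-\alpha}$ are efficient.

\begin{corollary}
Let $g$ be polyhedral, let $B$ have a locally Lipschitz derivative, and let $(b,c)$ be regular. Then \eqref{e:eff} holds for all steps satisfying \eqref{e:steps} with $\kappa=0$.
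\end{corollary}

\begin{proof}
For $y$ near $y^\star$ we have $\partial g(y)\subset\partial g(y^\star)$, with equality if $\tilde y\in\NN^\perp$. By Lemma~\ref{l:mom}, $y_n\to y^\star$ a.s. Hence, almost surely, $\bar v_n$ is within $O(1/n)$ of a point $v_n'\in\partial g(y^\star)$. By \eqref{e:mom},
\[
\sum_{k<n}\big(\|\tilde x_k\|^2+\Delta_{k+1}+\|e_{k+1}\|\big)=O_\PP\Big(\sum_{k<n}\gamma_k\Big)=o_\PP(\sqrt n).
\]
By \eqref{e:sharp}, $L\bar x_n-c$ is thus within $o_\PP(n^{-1/2})$ of a point $y_n'\in y^\star+\NN^\perp$, and $v_n'\in\partial g(y_n')$ with probability tending to one. The linearization error of $B$ at $x^\star$ is at most $C\|\tilde x\|^2$. Averaging \eqref{e:it} therefore gives
\[
(\bar x_n,v_n')\in S\big(b-n^{-1/2}\theta_n+o_\PP(n^{-1/2}),\ c+o_\PP(n^{-1/2})\big),
\]
with $\theta_n$ as in \eqref{e:rep}. Since $I_n=o_\PP(\sqrt n)$, the conclusion follows from Lemma~\ref{l:data}(i).
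\end{proof}

\end{document}
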